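# The Worst-Case Phase Transition for the One-to-One Property of One-bit Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random one-bit map $\mathbf B_m$ sends a point of the sphere to its signs against $m$ random hyperplanes. On $n$ points with normalized geodesic distances at least $d$, the union bound makes $\mathbf B_m$ one-to-one with high probability once $m$ passes $2\ln n/\ln\frac1{1-d}$. Bah, Kagy and Smith showed that this locates the phase transition for orthogonal points, where $d=\frac12$. We show that for every $d<\frac12$ no configuration attains the union bound, and we find the true worst case. It is $m=(1+o(1))\ln n/\ln\frac1\alpha$, where $\alpha=\alpha(d)$ is an explicit Gaussian integral. It is attained by a union of mutually orthogonal equiangular sets. The proof rests on a structure theorem for graphs of large degree on separated sets.

## 1. Introduction

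One-bit sensing keeps only the sign of each linear measurement [3]. With random measurements this gives a map $\mathbf B_m$ from the sphere to the Hamming cube, which is also a standard hash function for similarity search [4]. Much is known, up to constant or logarithmic factors, about how many bits such maps need to preserve distances [2, 7, 12, 15]. A more basic requirement is that different points receive different codes.

Bah, Kagy and Smith [1] examined this requirement. For $n$ points with normalized geodesic distances at least $d$, the union bound of [1, §3] gives
$$\mathbb P(\mathbf B_m\text{ is not one-to-one})\le\binom n2(1-d)^m. \tag{1.1}$$
For orthogonal points they found a matching phase transition at $m=2\log_2n+O(1)$. Papageorgiou, Nomula, Ganesh, Jaggi and Parag [10] recently obtained the same leading term for independent Gaussian points in high dimension, which are nearly orthogonal. Their upper bound is again (1.1). We know of no earlier improvement to its threshold for general separated sets.

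We ask which sets with a given separation $d$ are the last to pass through the transition, and when they do. Sets with $d>\frac12$ have bounded size, so the remaining range is $0<d<\frac12$. Let $Z$ be a standard Gaussian with distribution function $\Phi$, and put
$$q=\cos\pi d,\qquad t=\sqrt{\frac q{1-q}},\qquad \alpha=\mathbb E\sqrt{\Phi(tZ)^2+\Phi(-tZ)^2}.$$
Our main result is that every such set of $n$ points, in any dimension, satisfies
$$\mathbb P(\mathbf B_m\text{ is not one-to-one})\le n\,\alpha^{m+o(m)},$$
and that the resulting threshold $\ln n/\ln\frac1\alpha$ is attained.

Since $\alpha^2<1-d$, this threshold is always below the one in (1.1). For a minimum angle of $60^\circ$ we have $\alpha=\frac12+\frac{\ln(1+\sqrt2)}{2\sqrt2}$, and the threshold is about $4.79\ln n$ in place of $4.93\ln n$. For small $d$, numerical evaluation gives about $1.80\,d^{-1}\ln n$ in place of $2d^{-1}\ln n$. Throughout, $d$ is fixed. We locate the transition to first order and do not determine its width.

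Notation is collected in §2, and the hardest sets are constructed in §3. In §4 we improve the union bound for pairs that share a common direction. In §5 we show that every graph of large degree on a separated set contains a large family of pairs to which this idea applies. The phase transition is proved in §6.

## 2. Background

We fix $0<d<\frac12$, keep $q,t,\alpha$ as above, and write
$$\tau=\tan\frac{\pi d}2=\sqrt{\frac{1-q}{1+q}},\qquad A=\frac{(\sqrt2-1)\tau}{2\pi}.$$

### The Random One-Bit Map

Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, and set $\mathbf B_mx=(\operatorname{sgn}(g_j\cdot x))_{j=1}^m$. The law of the codes depends only on the inner products of the points, so we may enlarge the ambient dimension freely.

One coordinate separates $x$ from $y$ with probability $d_{geo}(x,y)=\frac1\pi\cos^{-1}(x\cdot y)$. We write $P_{1\text{-}1}(m)$ for the probability that $\mathbf B_m$ is one-to-one on a given set $\mathbf X$. It is nondecreasing in $m$. For a set $F$ of pairs, $\operatorname{col}(F)$ is the probability that $\mathbf B_mx=\mathbf B_my$ for some $(x,y)\in F$.

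### Separated Sets

A set of unit vectors is *$d$-separated* if distinct points satisfy $x\cdot y\le q$, that is, $|x-y|^2\ge2(1-q)$. Any $K$ such points have mean squared distance at least $(1-q)(1-\frac1K)$ from their centroid, and hence from any point. So a Euclidean ball of squared radius $(1-\epsilon)(1-q)$ contains at most $1/\epsilon$ of them.

### The Weight $\omega$

Put
$$p(c)=2\Phi(tc)\Phi(-tc),\qquad \omega(c)=\sqrt{1-p(c)},$$
so that $\alpha=\mathbb E\,\omega(Z)$. Suppose unit vectors $x,y,v$ satisfy $x\cdot y=q$ and $x\cdot v=y\cdot v=\sqrt q$. Given $g\cdot v=c$, the signs of $g\cdot x$ and $g\cdot y$ are independent and differ with probability $p(c)$. Hence $\mathbb Ep(Z)=d$, and
$$1-d=\mathbb E\,\omega(Z)^2<\alpha<\sqrt{1-d}.$$
The number $2p(c)$ is the probability that a standard Gaussian in the plane lies outside the square $[-t|c|,t|c|]^2$. Polar coordinates give
$$p(c)=\frac2\pi\int_0^{\pi/4}\exp\Big(-\frac{t^2c^2}{2\cos^2\varphi}\Big)\,d\varphi. \tag{2.1}$$

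### Entropy

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. We use Fano's inequality in the following form. Suppose $Y$ takes $e^{O(m)}$ values, and with probability $1-o(1)$ lies in a set of size at most $K$ determined by $V$. Then $H(Y\mid V)\le\ln K+o(m)$.

Now let $x$ be a random point of a $d$-separated set of size $e^{O(m)}$, and let $\hat x$ be a vector determined by $V$. Fano's inequality and the bound for balls show that, for constants $r$ and $c>0$,
$$H(x\mid V)\ge cm\ \text{ and }\ |x-\hat x|^2\to r\text{ in probability}\quad\Longrightarrow\quad r\ge1-q. \tag{2.2}$$

## 3. A Hard Set for the One-to-One Property

We begin with the construction, which explains the square root in $\alpha$. Put
$$S=-\alpha^{-1}\,\mathbb E[\omega(Z)\ln\omega(Z)].$$
Then $0<S<\ln\frac1\alpha$ by Jensen's inequality.

**Theorem 3.1.** *There is $c>0$ such that, for all large $m$ and all $n\ge e^{Sm}$, some $d$-separated set of $n$ points in $\mathbb S^{n-1}$ has*
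$$P_{1\text{-}1}(m)\le\exp\big(-c\,n\,\alpha^me^{-\sqrt m}\big).$$

Let $M=\lceil e^{Sm}\rceil$ and $K=\lfloor n/M\rfloor$. Take orthonormal vectors $v_i$ and $u_{i,l}$, and form the points
$$x_{i,l}=\sqrt q\,v_i+\sqrt{1-q}\,u_{i,l},\qquad 1\le i\le K,\quad 1\le l\le M.$$
Add orthogonal unit vectors to reach $n$ points. The set is $d$-separated and spans $n$ dimensions. The codes of its $K$ blocks are independent, and each block is a birthday problem with a random bias.

**Lemma 3.2.** *Take $M\ge2$ independent words with a common law, and let $\gamma$ be the probability that two given words agree. If $M^2\gamma\ge1$, then some two agree with probability at least $\frac1{21}$.*

*Proof.* Let $W$ count the agreeing pairs, and let $\lambda=\mathbb EW\ge M^2\gamma/4\ge\frac14$. Three given words agree with probability at most $\gamma^{3/2}$. Thus
$$\mathbb EW^2\le\lambda+\lambda^2+M^3\gamma^{3/2}\le\lambda+\lambda^2+8\lambda^{3/2}\le21\lambda^2.$$
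Now use $\mathbb P(W>0)\ge\lambda^2/\mathbb EW^2$. ∎

*Proof of Theorem 3.1.* Given $(g_j\cdot v_i)_{j\le m}$, the codes in block $i$ are independent with a common law. Here $\gamma=\Omega^2$, where $\Omega=\prod_j\omega(g_j\cdot v_i)$.

Let $\tilde{\mathbb E}$ denote expectation under the law with density $\Omega/\alpha^m$. Under this law the variables $\ln\omega(g_j\cdot v_i)$ are independent, identically distributed, bounded and nonconstant, with mean $-S$. By the central limit theorem,
$$\mathbb P(\Omega\ge e^{-Sm})\ge\alpha^m\,\tilde{\mathbb E}\big[\Omega^{-1};\ 0\le\ln\Omega+Sm\le\sqrt m\big]\ge c'\alpha^me^{Sm-\sqrt m}$$
for some $c'>0$ and all large $m$. On this event Lemma 3.2 applies. Since there are $K\ge ne^{-Sm}/4$ independent blocks, the theorem follows. ∎

## 4. A Union Bound Conditioned on One Direction

In §3 the collisions come from a block whose center $v_i$ has unusual measurements. We now give an upper bound that accounts for this event, and we allow the center to be imperfect.

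For unit vectors $x,y,v$ and a standard Gaussian vector $g$, define
$$\Psi(x\cdot y,\,x\cdot v,\,y\cdot v)=\mathbb E\,\frac{\mathbf 1\{\operatorname{sgn}(g\cdot x)=\operatorname{sgn}(g\cdot y)\}}{\omega(g\cdot v)}.$$
By §2, $\Psi(q,\sqrt q,\sqrt q)=\alpha$. Call $T\ge0$ *admissible* if $\sigma=T/t^2$ satisfies
$$\sigma\le1\qquad\text{and}\qquad T\le\frac{4(1-\sigma)}{2-\sigma}.$$

**Theorem 4.1.** *For every finite set $F$ of pairs and every unit vector $v$,*
$$\operatorname{col}(F)^2\le\alpha^m\sum_{(x,y)\in F}\Psi(x\cdot y,\,x\cdot v,\,y\cdot v)^m. \tag{4.1}$$
*The function $\Psi$ is continuous. Suppose that $(q',\rho_1,\rho_2)$ is in its domain, that $q'=\cos\pi d'$ with $d\le d'\le1$, and that $\rho_1^2,\rho_2^2\le q$. If $T$ is admissible and $\rho_1\rho_2\ge q'-(1-q)T\ge0$, then*
$$\Psi(q',\rho_1,\rho_2)\le\alpha-(d'-d)+AT. \tag{4.2}$$

We first write $\Psi$ in terms of angles. In this section $z=\lambda/(1+\lambda)$.

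**Lemma 4.2.** *There is a positive measure $\Pi$ on $(0,\infty)$, of mass $\sqrt2-1$, such that*
$$\Psi(q',\rho_1,\rho_2)=\mathbb E\frac1{\omega(Z)}-d'-\frac1\pi\int\frac{\theta_\lambda}{\sqrt{1+\lambda}}\,d\Pi(\lambda),$$
*where*
$$\theta_\lambda=\cos^{-1}\frac{q'-z\rho_1\rho_2}{\sqrt{(1-z\rho_1^2)(1-z\rho_2^2)}}.$$

*Proof.* The power series of $(1-p)^{-1/2}$ has positive coefficients. So (2.1) gives
$$\frac1{\omega(c)}=1+\int e^{-\lambda c^2/2}\,d\Pi(\lambda)$$
for a positive measure $\Pi$. Setting $c=0$ gives its mass.

Multiplying the density of $g$ by $e^{-\lambda(g\cdot v)^2/2}$ produces $(1+\lambda)^{-1/2}$ times the Gaussian density with covariance $\mathrm{Id}-zvv^{\mathsf T}$. Under that law the two signs differ with probability $\theta_\lambda/\pi$. ∎

**Lemma 4.3.** *Let $T$ be admissible and $\lambda>0$. For $1-T/t^2\le u\le1$, the angle*
$$\vartheta(u)=\cos^{-1}\frac{q(1-zu)}{\sqrt{(1-zq)(1-zqu^2)}}$$
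*is well defined, and $\vartheta(u)\ge\vartheta(1)-\frac12\tau T\sqrt{1+\lambda}$.*

*Proof.* Write $s=1-u$ and $r=t^2s$, so that $qs=(1-q)r$. Put
$$a=1-qu^2=(1-q)\big(1+(2-s)r\big),$$
$$b=1-\frac{q(1+u^2-2qu)}{1-q^2}=\frac{1-q}{1+q}\big(1+(2-s-r)r\big).$$
The function $4(1-s)/(2-s)$ is decreasing, so admissibility gives $r(2-s)\le4(1-s)$. Equivalently, $(2-s)(2-s-r)\ge s^2$. Hence $b>0$, and the Cauchy–Schwarz inequality gives
$$\sqrt{2ab}\ge(1-q)(1+sr)=2(1-qu)-a.$$
With $w=\sqrt{1+b\lambda}>1$ we obtain
$$\Big(a+\frac1\lambda\Big)w=aw+\frac{bw}{w^2-1}\ge a+a(w-1)+\frac b{2(w-1)}\ge a+\sqrt{2ab}\ge2(1-qu).$$

Next,
$$(1-zq)(1-zqu^2)-q^2(1-zu)^2=\frac{(1-q^2)w^2}{1+\lambda}>0.$$
So $\vartheta$ is well defined, and differentiation gives
$$\frac{\vartheta'(u)}{\sqrt{1+\lambda}}=\frac{q(1-qu)}{\sqrt{1-q^2}\,(a+\lambda^{-1})\,w}\le\frac q{2\sqrt{1-q^2}}=\frac{\tau t^2}2.$$
Integrate this over $[u,1]$, which has length at most $T/t^2$. ∎

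*Proof of Theorem 4.1.* Let $Y$ be the conditional expectation, given $(g_j\cdot v)_j$, of the number of colliding pairs in $F$. Let $\Omega=\prod_j\omega(g_j\cdot v)$. Then
$$\operatorname{col}(F)\le\mathbb E\min(1,Y)\le\mathbb E\sqrt Y\le\big(\mathbb E\,\Omega\cdot\mathbb E[Y/\Omega]\big)^{1/2}.$$
By independence of the $g_j$ this is (4.1). Continuity of $\Psi$ follows from Lemma 4.2 and dominated convergence.

For (4.2), put $u=\max(\rho_1\rho_2/q,\ 1-T/t^2)\le1$. For either value of $u$, the hypotheses give
$$q'-z\rho_1\rho_2\le q(1-zu).$$
From $(q-\rho_1^2)(q-\rho_2^2)\ge0$ and $0\le\rho_1\rho_2\le qu$ we also get
$$(1-z\rho_1^2)(1-z\rho_2^2)\ge(1-zq)\big(1-z\rho_1^2\rho_2^2/q\big)\ge(1-zq)(1-zqu^2).$$
Therefore
$$\theta_\lambda\ge\vartheta(u)\ge\vartheta(1)-\tfrac12\tau T\sqrt{1+\lambda}.$$
The angle $\vartheta(1)$ is the value of $\theta_\lambda$ at $(q,\sqrt q,\sqrt q)$. Subtracting the two corresponding instances of Lemma 4.2 gives (4.2). ∎

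## 5. A Structure Theorem for Graphs on Separated Sets

A block of $D$ points in §3 supplies about $D^2$ pairs with a perfect center. We show that every graph of exponentially large average degree $D$ contains a comparable family. Its center may be worse, but then either the pairs are farther apart or the family is exponentially larger than $D^2$.

In this section all objects depend on $m$, which tends to infinity along a sequence. We pass to subsequences freely.

**Theorem 5.1.** *Fix $\Delta>0$. Let $\mathbf X$ be a $d$-separated set of $n=e^{O(m)}$ points. Let $\Gamma$ be a set of $nD$ ordered pairs of distinct points of $\mathbf X$, where $D\ge e^{\Delta m}$. Suppose $x\cdot y\to q'$ uniformly on $\Gamma$, and put $\kappa=\frac{q-q'}{1-q}$.*

*Along a subsequence there are sets $F\subset\Gamma$, unit vectors $v$, and constants $\eta\ge0$ and $\rho_1,\rho_2$ with the following properties.*

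1. *$|F|\ge D^2e^{\eta m-o(m)}$.*
2. *$x\cdot v\to\rho_1$ and $y\cdot v\to\rho_2$ uniformly on $F$, and $\rho_1^2,\rho_2^2\le q$.*
3. *If $\eta<\Delta/3$, then $\xi=\frac{q'-\rho_1\rho_2}{1-q}$ satisfies*
$$\xi\le4\kappa+h\big(2+2\kappa+\tfrac32\xi\big)\quad\text{for some }0\le h\le\min\big(\tfrac14,\tfrac\eta\Delta\big).$$

The first step splits each vertex into a few copies, so that the inner products we need become deterministic. For matrices, $\|\cdot\|$ is the operator norm.

**Lemma 5.2.** *There are $\Gamma'\subset\Gamma$ with $|\Gamma'|\ge e^{-o(m)}|\Gamma|$, and labels $L,R$ defined on $\Gamma'$, with the following properties. Let $\mathbf e=(x,y)$ be uniform on $\Gamma'$, and let $P,Q$ be conditional expectation given $L,R$ respectively.*

*(a) $L$ determines $x$, and each $x$ occurs with at most $e^{o(m)}$ values of $L$. The same holds for $R$ and $y$.*

*(b) $\mathbb E\|\operatorname{Cov}(f\mid L)\|\to0$ for $f=y,Qx$, and $\mathbb E\|\operatorname{Cov}(f\mid R)\|\to0$ for $f=x,Py$.*

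*(c) The Gram matrix of $x,\ y,\ Py,\ Qx,\ QPy,\ PQx$ converges in probability to a constant matrix.*

*Proof.* Let $f$ be a random vector on a finite probability space, with $|f|\le1$. Any partition can be refined, with each cell cut into at most $K(\epsilon)$ parts, so that $\mathbb E\|\operatorname{Cov}(f\mid\text{cell})\|\le\epsilon$. To see this, cut each cell into slabs of width $\sqrt{\epsilon/2}$ along the top eigenvector of its covariance. This lowers $\mathbb E\operatorname{tr}\operatorname{Cov}(f\mid\text{cell})$ by at least $\mathbb E\|\operatorname{Cov}(f\mid\text{cell})\|-\epsilon/2$. So at most $2/\epsilon$ rounds are needed, whatever the dimension.

Start with the uniform law on $\Gamma$ and the partitions by $x$ and by $y$. We proceed in three steps.

- Refine them to $L_1$ and $R_1$ with tolerance $\epsilon_1$, using $f=y$ and $f=x$ respectively. Let $P_1,Q_1$ be the conditional expectations.
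- Refine again to $L_2$ and $R_2$ with tolerance $\epsilon_2$, using $f=Q_1x$ and $f=P_1y$ respectively. Define $P_2,Q_2$ in the same way.
- By pigeonhole, choose $\Gamma'$ of density at least $1/K_3$, where $K_3=\lceil2/\epsilon_3\rceil^{36}$, on which each inner product among $x,y,P_1y,Q_1x,Q_2P_1y,P_2Q_1x$ varies by at most $\epsilon_3$.

Let $L,R$ be the restrictions of $L_2,R_2$ to $\Gamma'$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ tend to zero slowly, each much more slowly than the one before, so that
$$K(\epsilon_1)K(\epsilon_2)K_3=e^{o(m)},\qquad K(\epsilon_2)K_3\epsilon_1\to0,\qquad K_3\epsilon_2\to0.$$
Then (a) holds.

For sets of pairs $C'\subset C$, on which $f$ has means $\bar f_{C'}$ and $\bar f_C$,
$$|C'|\max\big(\|\operatorname{Cov}_{C'}f\|,\ |\bar f_{C'}-\bar f_C|^2\big)\le|C|\,\|\operatorname{Cov}_Cf\|.$$
Indeed, for each unit vector $u$, the sum of $(u\cdot(f-\bar f_C))^2$ over $C'$ is at most its sum over $C$.

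Sum this inequality over the cells $C'$ of $L$, taking for $C$ the containing cell of $L_1$. On $\Gamma'$, both $\mathbb E\|\operatorname{Cov}(y\mid L)\|$ and $\mathbb E|Py-P_1y|^2$ are then at most $K(\epsilon_2)K_3\epsilon_1$. Taking the containing cell of $L_2$ instead, both $\mathbb E\|\operatorname{Cov}(Q_1x\mid L)\|$ and $\mathbb E|PQ_1x-P_2Q_1x|^2$ are at most $K_3\epsilon_2$. The same bounds hold with the two sides exchanged.

So the six vectors in (c) differ by $o(1)$ in $L^2$ from the six used to define $\Gamma'$. This gives (b), and (c) along a subsequence. ∎

We will use (b) in the following way. If $u$ is bounded and conditionally independent of $\mathbf e$ given $L$, then
$$u\cdot(f-Pf)\to0\ \text{ in probability, for }f=y,\ Qx. \tag{5.1}$$
The corresponding statement holds for $R$. Also, $(L,R)$ determines $\mathbf e$, and each label has entropy at most $\ln n+o(m)$. Hence
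$$H(L\mid R),\ H(R\mid L)\ \ge\ \ln D-o(m). \tag{5.2}$$

Let $\mathbf e_1,\mathbf e_2,\dots$ be copies of $\mathbf e$ that share the label $L$ and are conditionally independent given it. Write $R_i=R(\mathbf e_i)$, and define
$$\eta=\lim\frac1m\big(H(R_2\mid R_1)-H(R\mid L)\big)\ge0.$$
Exchanging the roles of $L$ and $R$ defines a second such number. After reversing all pairs if necessary, we may assume that $\eta$ is the larger of the two.

**Lemma 5.3.** *There are $F$ and $v$ satisfying parts 1 and 2 of Theorem 5.1, with*
$$\rho_1\rho_2=\lim\mathbb E[QPy\cdot PQx].$$

*Proof.* Draw $\mathbf e'=(x',y')$ uniformly from the cell $R_2$, conditionally independently of everything else. By (5.2),
$$H(\mathbf e'\mid R_1)=H(R_2\mid R_1)+H(L\mid R)\ge2\ln D+\eta m-o(m). \tag{5.3}$$

Let $w=(QPy)(\mathbf e_1)$, which is a function of $R_1$. Write $\approx$ when a difference tends to zero in probability. Since $y'$ is the second point of $\mathbf e_2$, (5.1) gives
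$$w\cdot y'\approx(QPy\cdot Py)(\mathbf e_1),\qquad w\cdot x'\approx w\cdot(Qx)(\mathbf e_2)\approx(QPy\cdot PQx)(\mathbf e_1).$$
By (c), these quantities and $|w|$ converge to constants. Let $\rho_2$ be the limit of $|w|$. Since $\mathbb E[QPy\cdot Py]=\mathbb E|QPy|^2$, we have $w\cdot y'\to\rho_2^2$.

If $\rho_2>0$, take $v=w/|w|$, defined arbitrarily when $w=0$. If $\rho_2=0$, take $v$ orthogonal to $\mathbf X$. In both cases $x'\cdot v\to\rho_1$ and $y'\cdot v\to\rho_2$ in probability, for a constant $\rho_1$ with the stated product.

For each value of $R_1$, collect the pairs in $\Gamma$ whose inner products with $v$ are within $\epsilon$ of $\rho_1$ and $\rho_2$. If $\epsilon\to0$ slowly enough, this set contains $\mathbf e'$ with probability $1-o(1)$. By (5.3) and Fano's inequality, the largest of these sets has size at least $D^2e^{\eta m-o(m)}$. We take it as $F$, with its vector $v$.

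Finally, (5.2) and (a) show that $H(x'\mid R_1)$ and $H(y'\mid R_1)$ are at least $\Delta m-o(m)$. Apply (2.2) with the estimates $\rho_1v$ and $\rho_2v$. This gives $1-\rho_i^2\ge1-q$ for $i=1,2$. ∎

It remains to show that $v$ is a good center when $\eta$ and $\kappa$ are small. The reason is that otherwise a few neighbors of $x$ would locate it more accurately than (2.2) permits.

Consider pairs $(f_L,f_R)$ of vector-valued functions of $L$ and of $R$, with squared norm $\frac12\mathbb E(|f_L|^2+|f_R|^2)$. The random walk operator
$$U(f_L,f_R)=(Pf_R,\,Qf_L)$$
is a self-adjoint contraction. Let $\mu$ be a weak limit of its spectral measures at the unit vector $\mathbf f=(x,y)$. This is a probability measure on $[-1,1]$. Since $U^2\mathbf f=(PQx,QPy)$,
$$\int z\,d\mu=q',\qquad\int z^5\,d\mu=\lim\mathbb E[PQx\cdot QPy]=\rho_1\rho_2.$$
So the positive measure $d\nu=\frac{1-z}{1-q}\,d\mu$ satisfies
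$$\int d\nu=1+\kappa,\qquad\int(z+z^2+z^3+z^4)\,d\nu=\xi. \tag{5.4}$$

**Lemma 5.4.** *If $k$ is a positive integer with $(k-1)\eta<\Delta$, then*
$$\int\Big[(1-z)(8+3z)^2+\frac1k(1+z)(5+3z)^2\Big]\,d\nu\ge64.$$

*Proof.* For $j\ge2$,
$$I(L;R_j\mid R_1,\dots,R_{j-1})=H(R_j\mid R_1,\dots,R_{j-1})-H(R\mid L)\le\eta m+o(m).$$
The chain rule, (5.2) and (a) then give
$$H(x\mid R_1,\dots,R_k)\ge\big(\Delta-(k-1)\eta\big)m-o(m).$$

Let $\phi_R=\frac58y+\frac38Qx$ and $\hat x=\frac1k\sum_{i\le k}\phi_R(\mathbf e_i)$. The vector $\hat x$ is determined by $R_1,\dots,R_k$. Expand $|x-\hat x|^2$ around $P\phi_R$. The cross terms tend to zero by (5.1), and the remaining terms converge to constants by (c). Hence (2.2) yields
$$\lim\Big(\mathbb E|x-P\phi_R|^2+\frac1k\,\mathbb E|\phi_R-P\phi_R|^2\Big)\ge1-q.$$

By the choice of $\eta$, the same argument applies on the other side, with $\phi_L=\frac58x+\frac38Py$. Note that $(\phi_L,\phi_R)=\phi(U)\mathbf f$, where $\phi(z)=(5+3z)/8$. The average of the two inequalities is therefore
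$$\int\Big[(1-z\phi(z))^2+\frac1k(1-z^2)\phi(z)^2\Big]\,d\mu\ge1-q.$$
Since $1-z\phi(z)=(1-z)(8+3z)/8$, this is the assertion. ∎

*Proof of Theorem 5.1.* Only part 3 remains. Put
$$f_1=z+z^2+z^3+z^4,\qquad f_2=\tfrac1{16}z^2(1-z)(23+16z).$$
Then $f_2\ge0$ on $[-1,1]$, and expansion gives
$$\tfrac1{16}(1-z)(8+3z)^2=4-f_1-f_2,$$
$$\tfrac1{16}(1+z)(5+3z)^2=2+\tfrac32f_1+4f_2-\tfrac1{16}(1-z)(7-24z+53z^2+40z^3).$$
The last cubic is positive on $[-1,1]$. For $z\ge0$ this holds because $24^2<4\cdot7\cdot53$, and for $z<0$ because $53z^2+40z^3\ge0$.

For $k\ge4$ the total coefficient of $f_2$ is $\frac4k-1\le0$. So if $k\ge4$ and $(k-1)\eta<\Delta$, Lemma 5.4 and (5.4) give
$$4\le4(1+\kappa)-\xi+\frac1k\Big(2+2\kappa+\frac32\xi\Big).$$
If $0<\eta<\Delta/3$, take $k=\lceil\Delta/\eta\rceil$ and $h=1/k$. If $\eta=0$, let $k\to\infty$ and take $h=0$. ∎

## 6. A Phase Transition for the Hardest Separated Sets

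We now combine the last two sections to match the construction of §3.

**Theorem 6.1.** *Fix $0<d<\frac12$ and $0<\epsilon<1$. For $m\ge m_0(d,\epsilon)$, every $d$-separated set of $n$ points, in any dimension, satisfies*
$$1-P_{1\text{-}1}(m)\le n\,\alpha^me^{\epsilon m}. \tag{6.1}$$
*Put $m^*=\ln n/\ln\frac1\alpha$ and let $n\to\infty$.*

1. *If $m\ge(1+\epsilon)m^*$, then $P_{1\text{-}1}(m)\to1$ uniformly over all $d$-separated sets of $n$ points.*
2. *There are $d$-separated sets of $n$ points in $\mathbb S^{n-1}$, not depending on $\epsilon$, for which $P_{1\text{-}1}(m)\to0$ when $m\le(1-\epsilon)m^*$.*

We must check that the factor $e^{\eta m}$ gained in Theorem 5.1, together with the term $d'-d$, pays for the loss $AT$ in (4.2). Put
$$\Delta=\ln\frac\alpha{1-d},\qquad C_1=\frac\alpha A\ln\frac{1-d}{\alpha^2},\qquad C_2=\frac{\alpha\Delta}A.$$
All three numbers are positive by §2.

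**Lemma 6.2.** *We have*
$$C_1\le\min(1.31-1.89d,\ 0.7t^2),\qquad C_2\ge2+\tfrac32C_1.$$
*Every $T\in[0,C_1]$ is admissible.*

*Proof.* Let $c_0=(3-2\sqrt2)/4=0.04289\ldots$, and note that $\tau/A=15.168\ldots$. Convexity of the tangent gives $\tau\le2d$.

The function $(1-\frac p2-\sqrt{1-p})/p^2$ is increasing and equals $4c_0$ at $p=\frac12$. By (2.1), $p(c)\le\frac12e^{-t^2c^2/2}$, so
$$\mathbb Ep(Z)^2\le\tfrac14(1+2t^2)^{-1/2}=\tau/4.$$
Together these give
$$\alpha\ge1-\tfrac d2-c_0\tau. \tag{6.2}$$

From (6.2) and $\ln y\le y-1$ we get $C_1\le2J(d)/A$, where
$$J(d)=\sqrt{1-d}-1+\tfrac d2+c_0\tan\tfrac{\pi d}2.$$
First, $J(d)\le c_0\tau-d^2/8\le\tau(c_0-d/16)$. This gives $C_1\le1.31-1.89d$.

Second, on $[0,\frac12]$,
$$J''(d)=-\tfrac14(1-d)^{-3/2}+\tfrac12c_0\pi^2\tau(1+\tau^2)\le-\tfrac14-\tfrac38d+0.85d<0.$$
Also $J(\frac12)=0$ and $J'(\frac12)=\frac12-\frac1{\sqrt2}+\pi c_0>-0.0724$. So $J(d)\le0.0724(\frac12-d)$. On the other hand $\tau t^2=\cot\pi d\ge\pi(\frac12-d)$, so $At^2\ge0.2071(\frac12-d)$. This gives $C_1\le0.7t^2$.

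The function $d/\tau=d\cot\frac{\pi d}2$ is concave, so it lies above its chord $\frac2\pi-(\frac4\pi-1)d$. By (6.2) and $\ln y\ge1-1/y$,
$$C_2\ge\frac{\alpha-1+d}A\ge\frac\tau A\Big(\frac d{2\tau}-c_0\Big)\ge4.17-2.08d\ge2+\tfrac32C_1.$$

Finally, let $0\le T\le C_1$ and $\sigma=T/t^2\le0.7$. If $d\le0.22$, then $q>\frac34$ and $t^2>3$. Thus $\sigma<\frac12$ and $T<\frac43\le\frac{4(1-\sigma)}{2-\sigma}$. If $d>0.22$, then $T<0.9<\frac{12}{13}\le\frac{4(1-\sigma)}{2-\sigma}$. ∎

**Lemma 6.3.** *Fix $\epsilon>0$ and let $m$ be large in terms of $d$ and $\epsilon$. Let $\mathbf X$ be a $d$-separated set of $n\le\alpha^{-m}$ points, and let $q'=\cos\pi d'$ with $d\le d'\le1$. Let $\Gamma$ be a set of $nD$ ordered pairs from $\mathbf X$ with $q'-\frac1m\le x\cdot y\le q'$. If $D(1-d')^m\ge\alpha^m$, then some nonempty $F\subset\Gamma$ has*
$$\operatorname{col}(F)\le\frac{|F|}D\,\alpha^me^{\epsilon m}.$$

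*Proof.* Suppose there are counterexamples with $m\to\infty$. Pass to a subsequence on which $q'$ and $d'$ converge, and use the same letters for their limits. Since $D\ge e^{\Delta m}$, Theorem 5.1 applies. By its first part, we reach a contradiction once we show
$$\operatorname{col}(F)^2\le|F|\,\alpha^{2m}e^{\eta m+o(m)}. \tag{6.3}$$
Put
$$\beta=\frac{d'-d}A,\qquad T=\beta+\frac{\alpha\eta}A=\beta+C_2\frac\eta\Delta.$$

*Case 1: $T\ge C_1$.* This says that $\eta+(d'-d)/\alpha\ge\ln\frac{1-d}{\alpha^2}$. As $\alpha>1-d$,
$$1-d'\le(1-d)e^{-(d'-d)/\alpha}\le\alpha^2e^\eta.$$
The ordinary union bound gives $\operatorname{col}(F)^2\le\operatorname{col}(F)\le|F|(1-d'+o(1))^m$, and (6.3) follows.

*Case 2: $T<C_1$.* By Lemma 6.2, $T$ is admissible and
$$\frac\eta\Delta<\frac{C_1}{2+\frac32C_1}<\frac13.$$
Next,
$$d'-d=\frac1\pi\int_{q'}^q\frac{ds}{\sqrt{1-s^2}}\ge\frac1{\pi\sqrt{1+q}}\int_{q'}^q\frac{ds}{\sqrt{1-s}}=\frac{2\tau}\pi\big(\sqrt{1+\kappa}-1\big).$$
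Hence $\beta\ge9.65(\sqrt{1+\kappa}-1)$. Since $\beta<1.31$, we get $\sqrt{1+\kappa}<1.14$, and so
$$\beta\ge\frac{9.65}{2.14}\,\kappa\ge\frac92\kappa.$$

Part 3 of Theorem 5.1, with $h\le\frac14$, now gives
$$\xi\le\beta+h\big(2+\tfrac32\xi\big).$$
On the other hand, $h\le\eta/\Delta$ and $2+\frac32T\le C_2$, so
$$\beta+h\big(2+\tfrac32T\big)\le T.$$
Subtracting gives $(1-\frac32h)(\xi-T)\le0$, that is, $\xi\le T$. Moreover $\kappa+T\le\frac{11}9T\le\frac{11}9\cdot0.7t^2<t^2$. Therefore
$$\rho_1\rho_2\ge q'-(1-q)T=(1-q)(t^2-\kappa-T)\ge0.$$

All hypotheses of (4.2) hold, and it gives
$$\Psi(q',\rho_1,\rho_2)\le\alpha-(d'-d)+AT=\alpha(1+\eta)\le\alpha e^\eta.$$
Now (6.3) follows from (4.1) and the continuity of $\Psi$. ∎

*Proof of (6.1).* We may assume $n\le\alpha^{-m}$. Sort the ordered pairs of distinct points into at most $2m$ classes, according to the interval $(q-\frac{i+1}m,\,q-\frac im]$ that contains $x\cdot y$.

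Fix a class $\Gamma$, and let $\cos\pi d'$ be the upper endpoint of its interval. As long as $|\Gamma|(1-d')^m\ge n\alpha^m$, apply Lemma 6.3 with $\epsilon/2$ and delete the resulting set $F$ from $\Gamma$. Each deleted set satisfies
$$\operatorname{col}(F)\le\frac{|F|}{|\Gamma|}\,n\alpha^me^{\epsilon m/2},$$
where $\Gamma$ is the current set. The ratios $|F|/|\Gamma|$ add up to at most $\sum_{j\le n^2}1/j=O(m)$. When the process stops, the union bound shows that the remaining pairs contribute at most $n\alpha^m$.

Summing over the classes gives
$$1-P_{1\text{-}1}(m)\le O(m^2)\,n\alpha^me^{\epsilon m/2},$$
which proves (6.1) for large $m$. ∎

**Solving for $m$.** If $m\ge(1+\epsilon)m^*$, then $n\alpha^m\le\alpha^{\epsilon m/(1+\epsilon)}$. Applying (6.1) with a small enough constant in place of $\epsilon$ proves part 1 of Theorem 6.1.

For part 2, take the set of Theorem 3.1 built for $m_1=\lfloor m^*-(m^*)^{2/3}\rfloor$. This is allowed because $n\ge\alpha^{-m_1}\ge e^{Sm_1}$. Since $n\alpha^{m_1}e^{-\sqrt{m_1}}\to\infty$, we get $P_{1\text{-}1}(m_1)\to0$. By monotonicity the same holds for every $m\le m_1$. This completes the proof of Theorem 6.1. ∎

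## 7. Acknowledgments

The question grows out of §§3–4 of [1], and several of the tools are borrowed. Raising a conditional union bound to a fractional power is Gallager's method [9]. The two-level construction of §3 is in the spirit of Derrida's generalized random energy model [6]. Formula (2.1) is a known variant of Craig's formula [5], and the bound for balls in §2 is the classical argument of Rankin [14]. Lemma 5.2 is an energy increment argument, related to correlation rounding [13]. Lemma 5.4 combines ideas from Maurey's empirical method [11] and dependent random choice [8].

## References

[1] A. Bah, B. Kagy and E. Smith, *Phase transition in the one-bit Johnson-Lindenstrauss lemma*, arXiv:1903.02123.

[2] D. Bilyk and M. T. Lacey, *Random tessellations, restricted isometric embeddings, and one bit sensing*, arXiv:1512.06697.

[3] P. T. Boufounos and R. G. Baraniuk, *1-bit compressive sensing*, Proc. CISS, 2008.

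[4] M. Charikar, *Similarity estimation techniques from rounding algorithms*, Proc. STOC, 2002.

[5] J. W. Craig, *A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations*, Proc. IEEE MILCOM, 1991.

[6] B. Derrida, *A generalization of the random energy model which includes correlations between energies*, J. Physique Lett. 46 (1985).

[7] S. Dirksen, S. Mendelson and A. Stollenwerk, *Sharp estimates on random hyperplane tessellations*, arXiv:2201.05204.

[8] J. Fox and B. Sudakov, *Dependent random choice*, Random Structures Algorithms 38 (2011).

[9] R. G. Gallager, *A simple derivation of the coding theorem and some applications*, IEEE Trans. Inform. Theory 11 (1965).

[10] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag, *Fundamental limits of distributed multiclass classification from simple binary decisions*, arXiv:2607.19334.

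[11] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–81.

[12] Y. Plan and R. Vershynin, *Dimension reduction by random hyperplane tessellations*, arXiv:1111.4452.

[13] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proc. SODA, 2012.

[14] R. A. Rankin, *The closest packing of spherical caps in $n$ dimensions*, Proc. Glasgow Math. Assoc. 2 (1955).

[15] X. Yi, C. Caramanis and E. Price, *Binary embedding: fundamental limits and fast algorithm*, arXiv:1502.05746.
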